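# Sets of superoptimality for the spectral density of a bounded strongly mixing process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-driven projection estimators have a mean integrated square error (MISE) of order $1/n$ at every parameter with a finite Fourier expansion. We ask on which sets any estimator can reach this "superoptimal" rate, when the parameter is the spectral density of a bounded, centred, stationary process with strong mixing coefficients $O(k^{-\delta})$, $\delta>1$. We give an exact answer for Borel sets of strictly positive spectral densities whose covariances satisfy $\sum_{j\ge1} j^{\delta+2}|\varphi_j|<\infty$. The rate is attainable if and only if the set is a countable union of doubling sets on which the $L^2$ distance is equivalent to an explicit distance built from Fejér means and depending on $\delta$. This equivalence is automatic for $\delta\ge2$. In contrast, for every $\delta_0\in(1,2]$ we construct a compact doubling set of analytic spectral densities on which the rate is attainable exactly when $\delta\ge\delta_0$. We also show that one estimator is superoptimal at all ARMA spectral densities, and that no bound on the size of the covariances suffices if it allows infinitely many of them to be nonzero.

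## 1. Introduction

Bosq (2002, 2005) showed that a projection density estimator with a data-driven truncation index has a MISE of order $1/n$ on the set $\mathcal G_0$ of finite expansions, and remains nearly optimal elsewhere. Aubin (2006), Bosq and Blanke (2007) and Souare (2008) treated dependent data and other parameters. Aubin and Ignaccolo [3] obtain superoptimality on $\mathcal G_0$ for a wide class of parameters, under geometric mixing or under arithmetic mixing with an exponent larger than 3. Their leading example is the spectral density. There $\mathcal G_0$ corresponds to moving averages, and an AR(1) process serves as the unfavourable case. It is natural to ask how far $\mathcal G_0$ can be enlarged, and whether the answer depends on the mixing rate.

For independent data, Le Cam (1973) and Birgé (1983) linked the uniform rate $1/n$ to finite metric dimension. Brown, Low and Zhao (1997) and Barron and Hengartner (1998) study superefficiency at fixed parameters, and Chacón, Montanero and Nogales (2007) characterize the kernels that can give the rate $1/n$. Comte (2001) obtains model selection bounds for the spectrum of a Gaussian sequence. For non-Gaussian sequences, linear functionals of the periodogram are classically controlled through summable fourth cumulants (Rosenblatt 1985). For bounded variables this summability holds when $\sum k^2\alpha(k)<\infty$ (see Andrews 1991), that is, for $\delta>3$. We know of no published description of the sets on which a spectral density can be estimated at the rate $1/n$.

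In this work we give such a description for bounded processes and every $\delta>1$, under the positivity and smoothness restrictions stated in the abstract. Finite metric dimension is one of the two conditions, as the independent case suggests. The other is caused by dependence. A slowly mixing process can contain rare, long, nearly sinusoidal bursts, whose random number hides narrow peaks of the spectrum. We measure this effect by a variance inequality for the integrated periodogram, and construct processes showing that no other statistic avoids it. The effect disappears exactly at $\delta=2$.

Section 2 gives the framework and the estimator. Section 3 contains the variance inequality and the characterization. Section 4 treats examples and compares mixing rates. Section 5 discusses the assumptions, and the Appendix contains the proofs.

## 2. Framework and estimator

We observe $X_1,\dots,X_n$ from a real, bounded, centred, strictly stationary process. Put
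$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\}.$$
We consider two cases:

- **(A$_\delta$)** $\alpha(k)=O(k^{-\delta})$, where $\delta>1$ throughout;
- **(G)** $\alpha(k)=O(e^{-\rho k})$ for some $\rho>0$.

The bound on $X$ and the implied constants may depend on the process. Mixing is imposed here on $X$ itself, whereas [3] imposes it on each sequence $(X_iX_{i+j})_i$.

Let $H$ be the space of even real sequences in $\ell^2(\mathbb Z)$, with $\langle g,h\rangle=\sum_j g_jh_j$ and norm $\|\cdot\|$. We identify $g$ with the function $g(\lambda)=\sum_{j\in\mathbb Z}g_j\cos j\lambda$, whose supremum norm is $\|g\|_\infty$. The parameter $\varphi$ is given by $\varphi_j=\mathbb E(X_0X_j)$. It is $2\pi$ times the usual spectral density. The finitely supported elements of $H$ form $\mathcal G_0$.

An estimator $\widehat\varphi_n$ is ***superoptimal on*** $S\subset H$, in a given case, if
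$$\limsup_{n\to\infty}\ n\,\mathbb E\|\widehat\varphi_n-\varphi\|^2<\infty$$
for every process of that case with $\varphi\in S$. As in Theorem 3.3 of [3], no uniformity is required. If such an estimator exists, $S$ is a ***set of superoptimality***.

Let $\mathbb D=\{1,2,4,\dots\}$, and let $(\sigma_mg)_j=(1-|j|/m)_+\,g_j$ define the Fejér means. Recall that $\|\sigma_mg\|_\infty\le\|g\|_\infty$. The de la Vallée Poussin operator $V_m=2\sigma_{2m}-\sigma_m$ has multipliers in $[0,1]$, equal to 1 for $|j|\le m$. For $g\in\mathcal G_0$ and $d\in H$, set
$$N_\delta(g)^2=\|g\|^2+\sum_{m\in\mathbb D}m^{1-\delta}\|\sigma_mg\|_\infty^2,\qquad N^*_\delta(d)=\sup_{g\in\mathcal G_0,\ N_\delta(g)\le1}\langle d,g\rangle .\tag{1}$$
Then $N_\delta^*$ is a norm on $H$, and $N^*_\delta\le\|\cdot\|$. We say that $T\subset H$ is

- ***doubling*** if, for some $N$ and all $r>0$, its intersection with any ball of radius $r$ can be covered by $N$ balls of radius $r/2$;
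- ***$\delta$-regular*** if $\|\psi-\psi'\|\le\kappa N^*_\delta(\psi-\psi')$ for some $\kappa$ and all $\psi,\psi'\in T$.

Both properties pass to subsets and closures. Bi-Lipschitz images of subsets of $\mathbb R^p$ are doubling. In a doubling set, the number of $\tau$-separated points in a ball of radius $r$ is bounded by a function of $r/\tau$ (Heinonen 2001, Chapter 10). Hence a countable union $S$ of doubling $\delta$-regular sets can be covered by nonempty *compact* sets $T_1,T_2,\dots$ with both properties.

We now define an estimator for such an $S$. The integrated periodogram is
$$I_n(g)=\frac1n\sum_{s,t=1}^ng_{s-t}X_sX_t .$$
Cut the sample into five consecutive blocks of length $\ell=\lfloor n/5\rfloor$. Let $\widehat I(g)$ be the median of the statistics $I_\ell(g)$ computed on the first, third and fifth blocks. This is the median-of-means device of Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for its use under strong mixing.

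*Estimation in one set $T=T_k$.* After enlarging $\kappa\ge1$, attach to each pair $\psi\ne\psi'$ in $T$ a polynomial $g\in\mathcal G_0$ such that
$$N_\delta(g)\le1,\qquad\|\psi-\psi'\|\le\kappa\,|\langle\psi-\psi',g\rangle| .\tag{2}$$
Put $\varepsilon_i=2^{-i}(1+\operatorname{diam}T)$ and $\tau_i=\varepsilon_i/(10\kappa)$. Let $\mathcal N_i$ be a maximal $\tau_i$-separated subset of $T$, and fix $\widehat\psi_0\in T$. While $\varepsilon_i>n^{-1/2}$, form the nonempty set
$$\mathcal C_i=\{\psi\in\mathcal N_i:\|\psi-\widehat\psi_i\|\le2\varepsilon_i\},$$
and let $\widehat\psi_{i+1}$ minimize over $\psi\in\mathcal C_i$ the criterion
$$\max\{|\widehat I(g)-\langle\psi,g\rangle|:\ g\text{ attached to a pair in }\mathcal C_i\}.\tag{3}$$
An empty maximum is 0. Call the last point $\widehat\psi^{(k)}$. This combines the successive localization of Le Cam (1973) with the minimum distance idea of Yatracos (1985).

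*Choice of the set.* Let $\widehat k_n$ be the least $k$ for which some $\psi\in T_k$ satisfies
$$\max_{0\le j\le\log n}|\widehat I(\cos j\,\cdot)-\psi_j|\le n^{-1/8},$$
with $\widehat k_n=1$ if there is none. The estimator $\widehat\varphi_n$ is the projection of $\widehat\psi^{(\widehat k_n)}$ on the ball $\{\|\psi\|\le\log n\}$.

## 3. Asymptotic behaviour

The norm $N_\delta$ arises from the following inequality.

**Proposition 3.1.** *In the case* **(A$_\delta$)** *there is a constant $C$, depending on the process, such that for all $n$ and all $g\in\mathcal G_0$,*
$$\mathbb E\big(I_n(g)-\langle\varphi,g\rangle\big)^2\le C\,N_\delta(g)^2/n .\tag{4}$$
*If $\delta\ge2$, then $N_\delta(g)^2\le65\|g\|^2$, so every subset of $H$ is $\delta$-regular.*

### 3.1. Sets of superoptimality

**Theorem 3.2.** *If $S\subset H$ is a countable union of doubling $\delta$-regular sets, then $\widehat\varphi_n$ is superoptimal on $S$ in the case* **(A$_\delta$)**.

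Our main result is the converse, a lower bound for all estimators. Write $|g|_r=\sum_{j\ge0}(1+j)^r|g_j|$, and put
$$\mathcal D_\delta=\{\varphi:\ |\varphi|_{\delta+2}<\infty,\ \min_\lambda\varphi(\lambda)>0\},$$
$$\mathcal D_G=\{\varphi:\ \varphi_j=O(e^{-\rho |j|})\text{ for some }\rho>0,\ \min_\lambda\varphi(\lambda)>0\}.$$
The set $\mathcal D_G$ contains every strictly positive spectral density that occurs in the case **(G)**.

**Theorem 3.3.**

*(i) Let $S\subset\mathcal D_\delta$ be a set of superoptimality in the case* **(A$_\delta$)**, *or let $S\subset\mathcal D_G$ be one in the case* **(G)**. *Then $S$ is a countable union of doubling sets.*

*(ii) Let $S\subset\mathcal D_\delta$ be Borel in $H$ and a set of superoptimality in the case* **(A$_\delta$)**. *Then $S$ is a countable union of $\delta$-regular sets.*

Intersecting the two coverings, and noting that **(G)** implies **(A$_2$)**, we obtain the characterization.

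**Corollary 3.4.** *In each row below, $S$ is a set of superoptimality if and only if it is a countable union of sets of the type indicated.*

| Case | Assumption on $S$ | Type of sets |
|---|---|---|
| **(A$_\delta$)**, $1<\delta<2$ | Borel, $S\subset\mathcal D_\delta$ | doubling and $\delta$-regular |
| **(A$_\delta$)**, $\delta\ge2$ | $S\subset\mathcal D_\delta$ | doubling |
| **(G)** | $S\subset\mathcal D_G$ | doubling |

### 3.2. Convergence outside $S$

When the elements of $S$ are smooth enough, superoptimality can be combined with the risk of a classical projection estimator, up to a logarithmic factor.

**Proposition 3.5.** *Let $S$ be as in Theorem 3.2. Let $k_n\ge1$ be integers such that $\sum_{j>k_n}\varphi_j^2=O(k_n/n)$ for each $\varphi\in S$. In the case* **(A$_\delta$)** *there is an estimator $\check\varphi_n$ that is superoptimal on $S$ and satisfies, for every process,*
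$$\mathbb E\|\check\varphi_n-\varphi\|^2=O\Big(\frac{k_n\log^2n}{n}+\sum_{j>k_n}\varphi_j^2\Big).$$

## 4. Examples

### 4.1. ARMA processes

**Proposition 4.1.** *For every $\delta>1$, the set of all ARMA spectral densities is a set of superoptimality in the case* **(A$_\delta$)**.

Thus a single estimator has the rate $1/n$ at both the MA(1) and the AR(1) spectral densities considered in [3], without knowing the orders. Proposition 3.5 applies whenever $k_n/\log n\to\infty$.

### 4.2. Rapidly decreasing covariances

On the other hand, $\mathcal G_0$ cannot be enlarged by a condition on the size of the coefficients.

**Proposition 4.2.** *Let $(v_j)_{j\ge0}$ be nonnegative, with infinitely many positive terms. Then $\{1+d:\ d\in H,\ |d_j|\le v_j\text{ for all }j\ge0\}$ is not a set of superoptimality, even in the case* **(G)**.

### 4.3. Comparison among mixing rates

The families of sets of superoptimality increase strictly with $\delta$ on $(1,2]$.

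**Theorem 4.3.** *Let $1<\delta_0\le2$, and let $(v_j)_{j\ge0}$ be any positive sequence. There is a compact doubling set $S\subset\mathcal D_G$, with $|\varphi_j|\le v_j$ for all $\varphi\in S$ and $j\ge1$, which is a set of superoptimality in the case* **(A$_\delta$)** *if and only if $\delta\ge\delta_0$.*

Take $\delta_0=2$. Since the proof of Theorem 3.2 uses the periodogram only through (4), it follows that for $\delta<2$ no estimators of $\langle\varphi,g\rangle$ satisfy (4) for all processes with $\|g\|$ in place of $N_\delta(g)$.

## 5. Discussion

Within the classes of Corollary 3.4, mixing faster than $k^{-2}$ produces no new sets of superoptimality. Below that exponent, every loss in $\delta$ removes some sets, even among spectra that are arbitrarily close to moving averages.

The estimator of Section 2 is an existence construction and is not proposed for computation. Positivity and smoothness enter the lower bounds because we must build bounded mixing processes with exactly prescribed spectra. We do not claim that the smoothness order $\delta+2$ is minimal. Unbounded processes and exponents $\delta\le1$ are not treated.

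## Appendix: proofs

The letter $C$ denotes constants that may change from line to line. We use three facts about mixing.

* If $\xi,\xi'$ are bounded random vectors in a Euclidean space, measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then (Dehling and Philipp 1982)
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\,\alpha\ \operatorname{ess\,sup}|\xi|\ \operatorname{ess\,sup}|\xi'| .\tag{5}$$
* The mixing coefficients of a sum of independent processes are at most the sums of their coefficients (Bradley 2005, Section 5).
* If $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ become independent after modification on an event of probability $u$, then $\alpha(k)\le3u$. This is immediate from the definition.

We write $\mathcal K$ for Kullback divergence, and $\mathcal K_n(X,X')$ for the divergence between the laws of $n$ consecutive observations of two processes. For its standard properties, including $\mathcal K\le\chi^2$ and the inequalities of Pinsker and Fano, see Tsybakov (2009).

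### A.1. Proof of Proposition 3.1

Assume $|X_t|\le1$. By (5), $|\varphi_j|\le C|j|^{-\delta}$ for $j\neq0$. We have $\mathbb EI_n(g)=\langle\sigma_n\varphi,g\rangle$ and
$$\|\varphi-\sigma_n\varphi\|^2\le C\sum_{j\ge1}\min(1,j/n)^2j^{-2}\le C/n .$$
So the squared bias is at most $C\|g\|^2/n$.

Let $G=(g_{s-t})$ and $\Gamma=(\varphi_{s-t})$, for $1\le s,t\le n$. Then
$$n^2\operatorname{Var}I_n(g)=2\operatorname{tr}(G\Gamma G\Gamma)+\sum_{\mathbf t\in\{1,\dots,n\}^4}g_{t_1-t_2}\,g_{t_3-t_4}\operatorname{cum}(X_{t_1},X_{t_2},X_{t_3},X_{t_4}).$$
The trace is at most $n\|g\|^2\|\varphi\|_\infty^2$. For the cumulants we refine the usual largest-gap argument, treating whole boxes of indices at once.

For $m\in\mathbb D$ put $\Delta_m(\mathbf t)=\max_i\lfloor t_i/m\rfloor-\min_i\lfloor t_i/m\rfloor$. Then $\Delta_{2m}\le\Delta_m\le2\Delta_{2m}+1$. The $O(n)$ indices with $\Delta_1\le3$ contribute at most $Cn\|g\|^2$. Every other index has a unique $m\in\mathbb D$ with $\Delta_m\ge4>\Delta_{2m}$, and then $\Delta_m\le7$ and $m\le n$. This condition depends only on the four integers $\lfloor t_i/m\rfloor$. The indices associated with $m$ therefore form at most $Cn/m$ disjoint boxes $J_1\times\dots\times J_4$, where each $J_i$ is an interval of at most $m$ integers.

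Fix such a box. Since $\Delta_m\ge4$, its four intervals split into two nonempty groups separated by a time gap larger than $m$. Since $\Delta_m\le7$, all lags are smaller than $8m$. Hence
$$A=(g_{s-t})_{s\in J_1,t\in J_2},\qquad B=(g_{s-t})_{s\in J_3,t\in J_4}$$
are submatrices of the convolution operator with symbol $V_{8m}g$. Their operator norms are at most
$$\gamma_m=2\|\sigma_{16m}g\|_\infty+\|\sigma_{8m}g\|_\infty .$$
Put $\xi_1=X_{J_1}$, $\xi_2=AX_{J_2}$, $\xi_3=X_{J_3}$ and $\xi_4=BX_{J_4}$. These vectors are centred, and the product of their essential bounds is at most $m^2\gamma_m^2$. The contribution of the box is
$$\mathbb E\big[\langle\xi_1,\xi_2\rangle\langle\xi_3,\xi_4\rangle\big]-\mathbb E\langle\xi_1,\xi_2\rangle\,\mathbb E\langle\xi_3,\xi_4\rangle-\big\langle\mathbb E[\xi_1\otimes\xi_3],\mathbb E[\xi_2\otimes\xi_4]\big\rangle-\big\langle\mathbb E[\xi_1\otimes\xi_4],\mathbb E[\xi_2\otimes\xi_3]\big\rangle .$$

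Suppose that $\xi_i$ and $\xi_j$ lie on opposite sides of the gap. By (5), for every matrix $R$ of operator norm at most 1,
$$|\mathbb E\langle\xi_i,R\xi_j\rangle|\le10\,\alpha(m)\operatorname{ess\,sup}|\xi_i|\operatorname{ess\,sup}|\xi_j|.$$
The same bound then holds for the Euclidean norm of $\mathbb E[\xi_i\otimes\xi_j]$. So each of the three pairing terms that contains such a pair is at most $10\,\alpha(m)m^2\gamma_m^2$ in absolute value.

If one vector $\xi_i$ is alone on its side, all three pairings contain such a pair. The first term is then $\mathbb E\langle\xi_i,\xi'\rangle$, with $\xi'$ measurable on the other side, and (5) gives it the same bound.

If there are two vectors on each side, exactly one pairing respects the split. Its difference from the first term is bounded in the same way by (5), because
$$\langle\xi_1,\xi_2\rangle\langle\xi_3,\xi_4\rangle=\langle\xi_1\otimes\xi_3,\xi_2\otimes\xi_4\rangle=\langle\xi_1\otimes\xi_4,\xi_2\otimes\xi_3\rangle .$$
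Each box thus contributes at most $40\,\alpha(m)m^2\gamma_m^2$. The total is at most $Cn\sum_{m\in\mathbb D}m^{1-\delta}\gamma_m^2\le CnN_\delta(g)^2$, which proves (4).

Finally, let $s_k=\sum_{0\le j<k}|g_j|$. Then $\|\sigma_mg\|_\infty\le2s_m$ and $s_m^2/m\le4\sum_{m\le k<2m}(s_k/k)^2$. Hardy's inequality $\sum_{k\ge1}(s_k/k)^2\le4\|g\|^2$ gives the last assertion. ∎

### A.2. Proof of Theorem 3.2

The median errs by more than $x$ only if two of the three block statistics do. By (4) and Markov's inequality, for $N_\delta(g)\le1$,
$$\mathbb P\big(|\widehat I(g)-\langle\varphi,g\rangle|>x\big)\le3\Big(\frac{C}{\ell x^2}\Big)^2+3\alpha(\ell)\le C\big(n^{-2}x^{-4}+n^{-\delta}\big).\tag{6}$$

Let $k$ be the first index with $\varphi\in T_k$, and consider the procedure in $T_k$. Let $E_i$ be the event that $|\widehat I(g)-\langle\varphi,g\rangle|\le\tau_i$ for all $g$ attached to pairs of points of $\mathcal N_i$ lying within $3\varepsilon_i$ of $\varphi$. By the doubling property, the number of these $g$ is bounded uniformly in $i$.

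Suppose that $\|\widehat\psi_i-\varphi\|\le\varepsilon_i$, which is true for $i=0$, and that $E_i$ holds. Then $\mathcal C_i$ lies within $3\varepsilon_i$ of $\varphi$, and it contains a point $\psi$ with $\|\psi-\varphi\|\le\tau_i$. Criterion (3) is at most $2\tau_i$ at $\psi$, hence also at $\widehat\psi_{i+1}$. By (2),
$$\|\widehat\psi_{i+1}-\varphi\|\le4\kappa\tau_i+\tau_i\le\varepsilon_{i+1}.$$
If all the $E_i$ hold, the final error is at most $n^{-1/2}$. If $E_i$ is the first to fail, it is at most $\varepsilon_i+2\sum_{l\ge i}\varepsilon_l=5\varepsilon_i$. By (6),
$$\mathbb E\|\widehat\psi^{(k)}-\varphi\|^2\le\frac1n+C\sum_{i:\,\varepsilon_i>n^{-1/2}}\varepsilon_i^2\big(n^{-2}\varepsilon_i^{-4}+n^{-\delta}\big)=O(1/n).$$

The set $T_1\cup\dots\cup T_{k-1}$ is compact and does not contain $\varphi$. So, for some $J$, the function $\max_{0\le j\le J}|\psi_j-\varphi_j|$ is bounded below by a positive constant on it. For large $n$ we therefore have $\widehat k_n=k$ whenever
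$$\max_{0\le j\le\log n}|\widehat I(\cos j\,\cdot)-\varphi_j|\le n^{-1/8}.$$
As $\sup_jN_\delta(\cos j\,\cdot)<\infty$, (6) gives $\mathbb P(\widehat k_n\ne k)\le C(n^{-3/2}+n^{-\delta})\log n$. Once $\log n\ge\|\varphi\|$, the final projection does not increase the error and bounds it by $2\log n$. Hence the event $\{\widehat k_n\neq k\}$ contributes $o(1/n)$ to the risk. ∎

### A.3. Proof of Theorem 3.3 (i)

We first construct bounded processes with prescribed spectra. For a nondecreasing weight $w_j\ge1$, write $|b|_w=\sum_{j\ge0}w_j|b_j|$.

**Lemma A.1.** *For each $b\in H$ with $|b|_w\le1/8$ there is a centred stationary process $Y^b$, bounded by 3, with spectral density $5/2+b$, such that*
$$\alpha(k)\le\sup_{j\ge k}\,j/w_j,\qquad\mathcal K_n(Y^b,Y^{b'})\le Cn\|b-b'\|^2 .$$

*Proof.* For sequences indexed by $j\ge1$, put $(\theta\star\theta')_j=\sum_{i\ge1}\theta_i\theta'_{i+j}$. Then $|\theta\star\theta'|_w\le|\theta|_w|\theta'|_w$. So $\theta\mapsto(b_j)_{j\ge1}-\theta\star\theta$ is a contraction of the ball $\{|\theta|_w\le1/4\}$. Let $\theta$ be its fixed point. By Young's inequality, $\theta\mapsto\theta\star\theta$ is also $\frac12$-Lipschitz on this ball for the $\ell^2$ norm. The fixed points for $b$ and $b'$ thus satisfy $\|\theta-\theta'\|_{\ell^2}\le2\|b-b'\|$.

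Take three independent i.i.d. sequences:

- symmetric signs $\epsilon_t$;
- variables $U_t$, uniform on $[-1,1]$;
- symmetric variables $\epsilon''_t\in\{-1,0,1\}$ with variance $1/2+b_0$.

Put $M_t=\sum_{j\ge1}\theta_j\epsilon_{t-j}$. Let $\epsilon'_t=1$ if $U_t\le M_t$, and $\epsilon'_t=-1$ otherwise. Define $Y_t^b=\epsilon_t+\epsilon'_t+\epsilon''_t$. Given $\epsilon$, the $\epsilon'_t$ are independent with means $M_t$. So $Y^b$ has variance $5/2+b_0$, and covariance $\theta_j+(\theta\star\theta)_j=b_j$ at lag $j\ge1$.

For $t\ge k$, delete from $M_t$ the terms with $j\ge t$. This makes $(Y^b_t)_{t\ge k}$ independent of $(Y^b_t)_{t\le0}$, and changes it with probability at most $\sum_{j\ge k}j|\theta_j|\le\frac14\sup_{j\ge k}j/w_j$. The mixing bound follows.

For the divergence, condition on the whole sequence $\epsilon$. Since $|M_t|\le1/4$ and $|b_0|\le1/8$, each pair $(\epsilon'_t,\epsilon''_t)$ contributes at most $C(M_t-M'_t)^2+C(b_0-b'_0)^2$. Finally, $\mathbb E(M_t-M_t')^2=\|\theta-\theta'\|_{\ell^2}^2$. ∎

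*Localization.* In the case **(A$_\delta$)**, take $w_j=(1+j)^{\delta+1}$ and let $E$ be the separable Banach space with norm $|\cdot|_E=|\cdot|_{\delta+2}$. In the case **(G)**, take $w_j=e^{\rho j}$ and $|\cdot|_E=|\cdot|_w$; countably many values of $\rho$ cover $\mathcal D_G$.

Given a strictly positive $\psi\in E$, choose $a>0$ with $5a^2/2<\min\psi$. Choose a partial Fourier sum $P$ of $\psi-5a^2/2$ that is positive and at distance less than $a^2/16$ from it in $E$. Put
$$\beta(\varphi)=(\varphi-P)/a^2-5/2,\qquad\mathcal O=\{\varphi\in E:\ |\beta(\varphi)|_E<1/16\}.$$
The set $\mathcal O$ is an open neighbourhood of $\psi$, and countably many such sets cover the strictly positive elements of $E$. In both parts of the theorem we may therefore assume $S\subset\mathcal O$.

By the Fejér–Riesz theorem, there is a finite moving average $Z$ of independent signs with spectral density $P$. With independent summands, the process $X^\varphi=Z+aY^{\beta(\varphi)}$ belongs to the case considered and has spectral density $\varphi$. Moreover $\mathcal K_n(X^\varphi,X^{\varphi'})\le Cn\|\varphi-\varphi'\|^2$.

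*Doubling.* Fix an estimator that is superoptimal on $S$. For $L\in\mathbb N$, let $S_L$ be the set of $\varphi\in S$ at which its risk under $X^\varphi$ is at most $L/n$ for all $n\ge L$. Then $S=\bigcup_LS_L$.

Take $N$ points of $S_L$ in a ball of radius $r$, with mutual distances larger than $r/2$. As $\mathcal O$ is bounded in $H$, only bounded values of $r$ matter. Put $n=L+\lceil32L/r^2\rceil$. Under each of the $N$ processes, the estimator is within $r/4$ of the true point with probability at least $1/2$. Fano's inequality gives
$$\tfrac12\log N\le\log2+Cnr^2,$$
which is bounded independently of the ball. Hence $S_L$ is doubling. ∎

### A.4. Proof of Theorem 3.3 (ii)

We add to the previous processes a component made of bursts, kept disjoint by a hard-core thinning in the manner of Matérn (1986).

Let $p_m=p\,m^{-1-\delta}$ for $m\in\mathbb D$, with $p$ chosen so that $\sum_m mp_m=1/32$. Independently at each $s\in\mathbb Z$, place the interval $\{s,\dots,s+m-1\}$ with probability $p_m$, and no interval with the remaining probability. *Retain* an interval if it meets no other interval of equal or greater length. Retained intervals are disjoint. An interval of length $m$ is lost with probability at most $\sum_{m'\ge m}(m+m')p_{m'}\le1/16$. So the probability $r_m$ that a retained interval of length $m$ starts at a given site satisfies $p_m/2\le r_m\le p_m$.

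Let $W=(W_m)_{m\in\mathbb D}$, where $W_m$ is a probability on $[-1,1]^m$. Give each interval of length $m$ an independent vector of law $W_m$, multiplied by an independent symmetric sign. The process $B^W$ is equal to these vectors on the retained intervals, and to 0 elsewhere.

**Lemma A.2.** *The process $B^W$ is stationary, centred and bounded by 1, and it satisfies $\alpha(k)\le Ck^{-\delta}$. Its spectral density $c(W)$ is affine in $W$ and is given by*
$$c(W)_j=\sum_mr_m\int\sum_{t=1}^{m-j}x_tx_{t+j}\,W_m(dx),\qquad j\ge0.\tag{7}$$
*In particular $c(W)_0\le1/32$. Moreover*
$$\mathcal K_n(B^{W'},B^W)\le\sum_m(n+m)\,p_m\,\mathcal K(W'_m,W_m),\tag{8}$$
*and (8) also holds with total variation in place of divergence.*

*Proof.* Distinct intervals carry independent signs, which gives (7). For (8), condition on the intervals and the signs. Only the vectors of intervals meeting $\{1,\dots,n\}$ matter, and the expected number of those of length $m$ is at most $(n+m)p_m$.

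The probability that an interval longer than $k/4$ meets $[0,k]$ is at most $\sum_{m>k/4}(k+m)p_m\le Ck^{-\delta}$. Outside this event, $(B_t^W)_{t\le0}$ is unchanged when the intervals starting after $k/2$ are erased, and $(B^W_t)_{t\ge k}$ is unchanged when all the other intervals are erased. The two modified sequences are independent. ∎

For a signed measure $\mu$ on $[0,\pi]$, with total variation norm $\|\mu\|$, define $\sigma_m\mu\in\mathcal G_0$ by
$$(\sigma_m\mu)_j=(1-|j|/m)_+\int\cos j\omega\,\mu(d\omega).$$
Thus $\langle\sigma_m\mu,g\rangle=\int\sigma_mg\,d\mu$. The next lemma hides such perturbations in a process whose spectrum is exactly flat.

**Lemma A.3.** *There are $c_0,C>0$, depending only on $\delta$, with the following property. Let $(\mu_m)_{m\in\mathbb D}$ be signed measures, of which finitely many are nonzero, with $\|\mu_m\|\le c_0m^{-\delta}$. Then there are $W^1,W^2$ such that $c(W^1)$ is a constant function and*
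$$c(W^2)-c(W^1)=\sum_m\sigma_m\mu_m,\qquad\mathcal K(W^2_m,W^1_m)\le Cm^{2\delta}\|\mu_m\|^2 .$$

*Proof.* A *tone* of length $m$ and frequency $\omega$ is the random vector $x=(\cos(\omega t+\zeta))_{1\le t\le m}$, with $\zeta$ uniform on $[0,2\pi]$. For $m\ge2$, a *flipped tone* is obtained by changing the sign of its second half. Put $D_m(j)=(m-|j|)_+$. Then $\mathbb E\sum_tx_tx_{t+j}$ equals
$$\tfrac12D_m(j)\cos j\omega\quad\text{for a tone},\qquad\tfrac12(4D_{m/2}-D_m)(j)\cos j\omega\quad\text{for a flipped tone}.$$
Flipped tones can cancel all the correlations created by a tone, because of the telescoping identity
$$D_{m'}+\sum_{m\in\mathbb D,\ 2\le m\le m'}(m'/m)^2(4D_{m/2}-D_m)=m'^2D_1 .\tag{9}$$

Let $\nu_m=|\mu_m|/\|\mu_m\|$, with $\nu_m=0$ if $\mu_m=0$, and let $s>0$. Under $W^1_m$, draw a tone with frequency distributed according to the subprobability $s\nu_m$, or, if $m\ge2$, a flipped tone with frequency distributed according to
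$$\chi_m=\frac s{r_m}\sum_{m'\in\mathbb D,\ m'\ge m}(m'/m)^2\,r_{m'}\,\nu_{m'}.$$
With the remaining probability, take the zero vector. Since $\delta>1$,
$$\|\chi_m\|\le2s\sum_{i\ge0}2^{i(1-\delta)}\le Cs .$$
Fix $s$, depending only on $\delta$, so that $s+\|\chi_m\|\le1/2$ for all $m$. By (7) and (9), $c(W^1)_j=0$ for $j\ne0$.

To define $W^2_m$, replace $s\nu_m$ by $s\nu_m+2\mu_m/(mr_m)$, keep $\chi_m$, and adjust the probability of the zero vector. The added measure has norm $u_m\le Cm^\delta\|\mu_m\|$. If $c_0$ is small, then $u_m\le s$ and $W_m^2$ is a probability. Formula (7) gives the difference of the spectra. Comparing the two laws of the pair (type, frequency) gives $\mathcal K(W_m^2,W_m^1)\le u_m^2/s+2u_m^2$. ∎

A difference that is small for $N_\delta^*$ is essentially of this form.

**Lemma A.4.** *Let $d$ run through a sequence of nonzero elements of $H$ with $|d|_{\delta+2}\to0$ and $N^*_\delta(d)=o(\varepsilon)$, where $\varepsilon=\|d\|$. Then $d=d'+\sum_{m\in\mathbb D,\,m\le2K}\sigma_m\mu_m$, where $K=O(\varepsilon^{-1/(\delta+2)})$ and*
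$$\|d'\|^2+\sum_mm^{\delta-1}\|\mu_m\|^2=o(\varepsilon^2),\qquad|d'|_{\delta+1}\to0,\qquad\max_mm^\delta\|\mu_m\|\to0 .$$

*Proof.* Let $K$ be the least element of $\mathbb D$ with $K^{\delta+2}\varepsilon\ge1$. Let $d^K$ be the truncation of $d$ to $|j|<K$. Then $\|d-d^K\|\le2K^{-\delta-2}|d|_{\delta+2}=o(\varepsilon)$, so $N_\delta^*(d^K)=o(\varepsilon)$.

Let $\mathcal T$ be the space of $g\in\mathcal G_0$ of degree less than $2K$. For $g\in\mathcal T$ we have $\langle d^K,g\rangle=\langle d^K,V_Kg\rangle$ and $\|V_Kg\|\le\|g\|$. Also,
$$\|\sigma_mV_Kg\|_\infty\le\min\big(3\|\sigma_mg\|_\infty,\ 2\|\sigma_{2K}g\|_\infty+\|\sigma_Kg\|_\infty\big).$$
Use the first bound for $m\le2K$ and the second for $m>2K$. Since $\sum_{m\in\mathbb D,\,m>2K}m^{1-\delta}\le CK^{1-\delta}$, we get
$$|\langle d^K,g\rangle|\le CN_\delta^*(d^K)\Big(\|g\|^2+\sum_{m\le2K}m^{1-\delta}\|\sigma_mg\|_\infty^2\Big)^{1/2}.$$
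Embed $\mathcal T$ in $\mathcal T\oplus\bigoplus_{m\le 2K}C[0,\pi]$ by $g\mapsto(g,(\sigma_mg)_m)$. The Hahn–Banach and Riesz theorems give $d''\in\mathcal T$ and measures $\mu_m$ such that
$$\langle d^K,g\rangle=\langle d'',g\rangle+\sum_{m\le2K}\int\sigma_mg\,d\mu_m\quad(g\in\mathcal T),\qquad\|d''\|^2+\sum_m m^{\delta-1}\|\mu_m\|^2=o(\varepsilon^2).$$
All the $\sigma_m\mu_m$ belong to $\mathcal T$, so $d^K=d''+\sum_m\sigma_m\mu_m$. Put $d'=d''+d-d^K$. The last two assertions follow from
$$|d'|_{\delta+1}\le(2K)^{\delta+3/2}\|d''\|+|d|_{\delta+2},\qquad\max_m\|\mu_m\|=o(\varepsilon),\qquad K^{\delta+2}\varepsilon=O(1).\qquad∎$$

We can now prove the theorem. Fix an estimator that is superoptimal on the Borel set $S\subset\mathcal O$, and suppose that $S$ is not a countable union of $\delta$-regular sets.

*Step 1: a part of $S$ that is nowhere regular.* This is a standard reduction in descriptive set theory; compare Solecki (1994). The set $S$ is Borel in $E$, so $S=F(\mathcal M_0)$ for a Polish space $\mathcal M_0$ and a continuous map $F:\mathcal M_0\to E$ (Kechris 1995). Remove from $\mathcal M_0$ all open sets whose image is a countable union of $\delta$-regular sets. By the Lindelöf property, the image of the removed part is again such a union. The remainder $\mathcal M$ is therefore closed and nonempty, and no nonempty relatively open subset of $\mathcal M$ has a $\delta$-regular image.

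*Step 2: a locally uniform risk bound.* Let $\mathcal X$ be the set of triples $(y,b,W)$ such that
$$y\in\mathcal M,\qquad|b|_{\delta+1}\le1/8,\qquad b+c(W)=\beta(F(y)).$$
Give it the product topology, using $|\cdot|_{\delta+1}$ for $b$ and total variation for each $W_m$. Each $c(W)_j$ is continuous by (7), so $\mathcal X$ is a closed subset of a completely metrizable space. It is nonempty, since all $W_m$ may be concentrated at 0.

To a triple associate the process
$$X=Z+a(Y^b+B^W),$$
with independent summands. It belongs to the case **(A$_\delta$)** and has spectral density $F(y)\in S$. By Lemmas A.1 and A.2, the law of $(X_1,\dots,X_n)$ is continuous on $\mathcal X$ in total variation. The risk $R_n$ is the supremum of the risks for truncated losses, so it is lower semicontinuous.

The closed sets $\{nR_n\le L\text{ for all }n\ge L\}$, $L\in\mathbb N$, cover $\mathcal X$. By Baire's theorem, one of them has an interior point $(y^0,b^0,W^0)$. So there is $\eta\in(0,1)$ such that
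$$R_n\le L/n\quad\text{for all }n\ge L\tag{10}$$
at every triple of $\mathcal X$ for which $y$ is close enough to $y^0$, $|b-b^0|_{\delta+1}\le\eta$, and every $W_m$ is within total variation distance $\eta$ of $W^0_m$.

*Step 3: two indistinguishable processes.* By Step 1, there are sequences $y,y'\to y^0$ in $\mathcal M$ such that, with $\varphi=F(y)$ and $\varphi'=F(y')$, the difference $d=\beta(\varphi')-\beta(\varphi)$ satisfies the assumptions of Lemma A.4. Far enough along the sequence, Lemma A.3 applies to the measures $\mu_m/\eta$. It gives $W^1,W^2$ with
$$c(W^1)\equiv v\in[0,1/32],\qquad c(W^2)=v+(d-d')/\eta .$$
Set
$$W=(1-\eta)W^0+\eta W^1,\quad W'=(1-\eta)W^0+\eta W^2,\quad b=\beta(\varphi)-c(W),\quad b'=b+d' .$$
Then $b'+c(W')=\beta(\varphi')$. Write $\beta^0=\beta(F(y^0))$. Since $c(W^0)=\beta^0-b^0$,
$$b=(1-\eta)b^0+\eta(\beta^0-v)+(\beta(\varphi)-\beta^0).$$
It follows that
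$$|b|_{\delta+1}\le\tfrac18-\tfrac\eta{32}+o(1),\qquad|b-b^0|_{\delta+1}\le\tfrac{7\eta}{32}+o(1),$$
and the same holds for $b'$. So, eventually, both $(y,b,W)$ and $(y',b',W')$ belong to $\mathcal X$ and satisfy (10).

Let $X,X'$ be their processes, and take $n=\lceil8L/\|\varphi-\varphi'\|^2\rceil$. This is of order $\varepsilon^{-2}$, so eventually $n\ge\max(L,2K)$. Lemmas A.1–A.4 and the convexity of $\mathcal K$ give
$$\mathcal K_n(X',X)\le Cn\Big(\|d'\|^2+\eta^{-1}\sum_{m\le2K}m^{\delta-1}\|\mu_m\|^2\Big)\longrightarrow0 .$$
The total variation distance between the two samples therefore tends to 0. For every $\psi\in H$ we have $\|\psi-\varphi\|^2+\|\psi-\varphi'\|^2\ge\frac12\|\varphi-\varphi'\|^2$. So the sum of the two risks is at least $(\frac12-o(1))\|\varphi-\varphi'\|^2$. By (10), it is at most $2L/n\le\frac14\|\varphi-\varphi'\|^2$, a contradiction. ∎

### A.5. Proof of Proposition 3.5

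Take $q=\lceil\log n\rceil$ blocks of length $\ell'=\lfloor n/(2q)\rfloor$, separated by gaps of the same length. On block $l$, form the estimator $\widetilde\varphi^{\,l}$ with coefficients $I_{\ell'}(\cos j\,\cdot)$ for $|j|\le k_n$, and 0 beyond. Let $\Pi\varphi$ be the truncation of $\varphi$ to $|j|\le k_n$. By (4), $\mathbb E\|\widetilde\varphi^{\,l}-\Pi\varphi\|^2\le Ck_n/\ell'$.

Let $\mathcal U$ be the union of the closed balls with centres $\widetilde\varphi^{\,l}$ and radius $\rho_n=(k_n/n)^{1/2}\log n$. Take a point of $\mathcal U$ nearest to $\widehat\varphi_n$, and let $\check\varphi_n$ be its projection on $\{\|\psi\|\le\log n\}$. For large $n$,
$$\|\check\varphi_n-\varphi\|^2\le2\rho_n^2+2\|\varphi-\Pi\varphi\|^2+2\sum_{l\le q}\|\widetilde\varphi^{\,l}-\Pi\varphi\|^2 .$$
This gives the general bound.

Now let $\varphi\in S$, and let $n$ be large. By Markov's inequality, each ball misses $\varphi$ with probability at most $C/\log n\le e^{-2}$. The probability $u_l$ that the first $l$ balls all miss it satisfies $u_l\le e^{-2}u_{l-1}+\alpha(\ell')$. Hence $\mathbb P(\varphi\notin\mathcal U)\le n^{-2}+2\alpha(\ell')$. The error is at most $2\|\widehat\varphi_n-\varphi\|$ if $\varphi\in\mathcal U$, and at most $2\log n$ otherwise. Since $\delta>1$, the risk is $O(1/n)$. ∎

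### A.6. Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* An ARMA spectral density can be written $A(\cos\lambda)/B(\cos\lambda)$, where $A,B$ are coprime polynomials and $B$ is monic with no zero in $[-1,1]$. Fix the degree of $B$ and a bound on the degree of $A$. The coefficients then range over an open subset of a Euclidean space, and the map into $H$ is $C^1$.

Its differential $J$ is injective at every point. Indeed, $\dot AB=A\dot B$ forces $B$ to divide $\dot B$, which has smaller degree, so $\dot B=0$ and $\dot A=0$. Near a given point, an increment $h$ of the coefficients changes the spectral density by $Jh+o(|h|)$ in $H$. Both $\|Jh\|$ and $N^*_\delta(Jh)$ are norms in $h$, and $N^*_\delta\le\|\cdot\|$. So the map is locally bi-Lipschitz for both norms, and small neighbourhoods have doubling $\delta$-regular images. Countably many such neighbourhoods suffice, and Theorem 3.2 applies. ∎

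*Proposition 4.2.* We may assume $v_j\le4^{-j-1}$. The set is then a compact convex subset of $\mathcal D_G$. If it were a countable union of doubling sets, Baire's theorem would give one whose closure has nonempty relative interior. That closure would contain a homothetic copy of the whole set, and hence Euclidean balls of every finite dimension. This contradicts the doubling property, and Theorem 3.3 (i) concludes. ∎

### A.7. Proof of Theorem 4.3

For $L\ge1$ put $Q=\lceil L^{(2-\delta_0)/(\delta_0-1)}\rceil$ and $k=QL$, so that $k^{\delta_0-1}\asymp L$. Consider the dilated Fejér kernel
$$P_L(\lambda)=\sum_{|l|<L}(1-|l|/L)\cos(lQ\lambda).$$
It is nonnegative, has mean 1 and degree less than $k$, and $\|P_L\|^2\asymp L$. Put $u_L=P_L/\|P_L\|$.

Take $m\in\mathbb D$ with $k\le m<2k$. For $g\in\mathcal G_0$,
$$\langle P_L,g\rangle=\langle P_L,V_mg\rangle\le\|V_mg\|_\infty\le Ck^{(\delta-1)/2}N_\delta(g).$$
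Hence
$$N^*_\delta(u_L)\le Ck^{(\delta-\delta_0)/2}\longrightarrow0\qquad\text{if }\delta<\delta_0.\tag{11}$$
On the other hand, summing coefficients gives $\|\sigma_mP_L\|_\infty\le\min(L,1+2m/Q)$ for every $m$. With sums over $m\in\mathbb D$,
$$N_{\delta_0}(P_L)^2\le CL+\frac C{Q^2}\sum_{m\le k}m^{3-\delta_0}+L^2\sum_{m>k}m^{1-\delta_0}\le CL+CL^2k^{1-\delta_0}\le CL .$$
Testing $u_L$ against $P_L$ shows that, for some $c\in(0,1]$,
$$N^*_{\delta_0}(u_L)\ge c\qquad\text{for all }L.\tag{12}$$

Choose $\varepsilon_L>0$ such that $\rho_L=\varepsilon_L^{-1}\sum_{l>L}\varepsilon_l$ is at most $c/2$ and tends to 0. Since each $u_L$ is a polynomial, we may also require $\varepsilon_L(u_L)_j\le2^{-L}\min(v_j,e^{-j})$ for all $j\ge0$. Define
$$S=\Big\{1+\sum_{L\ge1}\omega_L\varepsilon_Lu_L:\ \omega_L\in\{0,1\}\Big\}.$$
This is a compact subset of $\mathcal D_G$ with the required bounds on the coefficients.

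If two sequences $\omega,\omega'$ first differ at $L$, the difference $d$ of the corresponding points satisfies
$$\varepsilon_L/2\le\|d\|\le3\varepsilon_L/2,\qquad|N^*_\delta(d)-\varepsilon_LN^*_\delta(u_L)|\le\rho_L\varepsilon_L .\tag{13}$$
In particular $S$ is uncountable. Since $\varepsilon_{L+1}\le\varepsilon_L/2$, a bounded number of further digits determines a point of $S$ in a given ball up to half its radius. So $S$ is doubling.

By (12) and (13), $S$ is $\delta_0$-regular. By Theorem 3.2, it is a set of superoptimality in the case **(A$_{\delta_0}$)**, and hence for every $\delta\ge\delta_0$.

Let now $\delta<\delta_0$. An infinite subset of $S$ contains pairs that first differ at arbitrarily large $L$. By (11) and (13), it is not $\delta$-regular. All $\delta$-regular subsets of $S$ are thus finite, so $S$ is not a countable union of them. By Theorem 3.3 (ii), no estimator is superoptimal on $S$. ∎

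## References

[1] Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica*, 59, 817–858.

[2] Aubin, J.B. (2006). Comportement asymptotique d'estimateurs de la densité par projection tronqués. *C. R. Math. Acad. Sci. Paris*, 342, 873–876.

[3] Aubin, J.B. & Ignaccolo, R. Hybrid projection estimation for a wide class of functional parameters. Preprint.

[4] Barron, A. & Hengartner, N. (1998). Information theory and superefficiency. *Ann. Statist.*, 26, 1800–1825.

[5] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 181–237.

[6] Bosq, D. (2002). Estimation localement suroptimale et adaptative de la densité. *C. R. Math. Acad. Sci. Paris*, 334, 591–595.

[7] Bosq, D. (2005). Estimation suroptimale de la densité par projection. *Canad. J. Statist.*, 33, 21–37.

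[8] Bosq, D. & Blanke, D. (2007). *Inference and Prediction in Large Dimensions.* Wiley.

[9] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 107–144.

[10] Brown, L.D., Low, M.G. & Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.*, 25, 2607–2625.

[11] Chacón, J.E., Montanero, J. & Nogales, A.G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.*, 19, 13–21.

[12] Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, 7, 267–298.

[13] Dehling, H. & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10, 689–701.

[14] Heinonen, J. (2001). *Lectures on Analysis on Metric Spaces.* Springer.

[15] Kechris, A.S. (1995). *Classical Descriptive Set Theory.* Springer.

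[16] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 38–53.

[17] Lovas, A. & Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. *arXiv:2610.15974*.

[18] Matérn, B. (1986). *Spatial Variation*, 2nd ed. Springer.

[19] Nemirovsky, A.S. & Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[20] Rosenblatt, M. (1985). *Stationary Sequences and Random Fields.* Birkhäuser.

[21] Solecki, S. (1994). Covering analytic sets by families of closed sets. *J. Symbolic Logic*, 59, 1022–1031.

[22] Souare, M. (2008). Estimation suroptimale de la densité spectrale par projection adaptative: application à l'estimation de l'ordre d'une moyenne mobile. *C. R. Math. Acad. Sci. Paris*, 346, 999–1002.

[23] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

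[24] Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 768–774.
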